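# A Better-than-2 Approximation Algorithm for Graph Problems with Integer-Valued Downwards Monotone Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1994, Goemans and Williamson gave a 2-approximation algorithm for covering the cuts of a graph according to an integer-valued downwards monotone function, when multiple copies of an edge may be bought. The guarantee was later improved to $\frac32$, but only for 0-1 functions. In this paper we go below 2 for the whole class, in the same multiple-copy model. For any fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose expected cost is at most $\frac53+\ln\frac43+\epsilon$ times the optimum, where $\frac53+\ln\frac43<1.955$. The algorithm also applies when the function is defined on a set of terminals and the other vertices are optional.

## 1 Introduction

Suppose we are given a connected undirected graph $G=(V,E)$ with edge costs $c(e)\ge0$, a set $R\subseteq V$ of terminals, and positive integers $j$ and $k\le|R|$. We wish to buy edges, with repetition allowed, so that after any $j-1$ of the purchased copies fail, every terminal still lies in a component with at least $k$ terminals. For $j=1$ and $k=|R|$ this is the Steiner tree problem. For $k=|R|=|V|$ it is the $j$-edge-connected spanning multi-subgraph problem. For $j=1$ and $R=V$ it is the constrained forest problem of Imielińska, Kalantari, and Khachiyan [15].

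All of these belong to a much larger class. Let $h:2^R\to\mathbb N=\{0,1,2,\dots\}$ satisfy $h(\emptyset)=h(R)=0$. The function is *downwards monotone* if $h(X)\ge h(Y)$ whenever $\emptyset\ne X\subseteq Y$. Writing $\delta_G(S)$ for the edges with exactly one endpoint in $S$, we consider the problem

$$\min\Big\{\sum_{e\in E}c(e)z(e)\;:\;z(\delta_G(S))\ge h(S\cap R)\text{ for all }S\subseteq V,\ \ z\in\mathbb N^E\Big\},\tag{IP}$$

and denote its value by OPT. The problem above has $h(X)=j$ for $0<|X|<k$ and $h(X)=0$ otherwise.

In general, $z$ is feasible exactly when, for every $i$ and after any $i$ failures, the terminal set $X$ of each component has $h(X)\le i$. Thus (IP) lets us choose a level of service for each number of failures, as long as enlarging a component never hurts it. We assume that $h$ is given by a value oracle. Running times are measured in the encoding lengths of $G$, $c$, and the largest value of $h$.

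Goemans and Williamson [11] introduced the class for $R=V$, and gave a 2-approximation algorithm that buys copies of the edges of a minimum spanning tree. Couëtoux [6] obtained a guarantee of $\frac32$ for the constrained forest problem. Davis and Williamson [8] extended it to all 0-1 downwards monotone functions with $R=V$ (see also [7]), and Ranjbarzadeh, Williamson, and Yaghoubizade [20] recently simplified the analysis. Both [8] and [20] mention the integer-valued functions of [11] and restrict attention to the 0-1 case.

Other special cases have been treated separately, by quite different methods. Byrka, Grandoni, Rothvoß, and Sanità [5] gave a guarantee of $\ln4+\epsilon$ for Steiner tree. For $j$-edge-connected spanning multi-subgraphs, Frederickson and JáJá [10] obtained $\frac32$ when $j=2$, and guarantees tending to 1 as $j$ grows appear in [17, 14]. Ishii [16] solved a cardinality version exactly, in which any pair of vertices may be joined and $h$ never takes the value 1.

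To our knowledge, no constant below 2 was known for (IP), even when $R=V$. Nor was one known for the problem in which each component must contain either no terminals or at least $k$ (see Nutov [18]).

In this paper we give a randomized algorithm for (IP), for every downwards monotone $h$ and every terminal set. It always returns a feasible solution, and its expected cost is at most $(\frac53+\ln\frac43+\epsilon)\,\mathrm{OPT}$ for any fixed $\epsilon>0$. We also show that if $h$ never takes the value 1, then the integrality gap of the linear relaxation of (IP) is at most $\frac53+\ln\frac43$. That restriction is needed, since the gap tends to 2 for spanning trees.

Davis and Williamson [8] point out that guarantees below 2 tend to be known for isolated network design problems rather than for classes. Our result gives one such guarantee for a class that combines Steiner vertices, constraints on the contents of components, and unbounded, nonuniform connectivity requirements. It does not improve the better guarantees known for the special cases above.

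The idea is as follows. The spanning tree solution of [11] costs at most twice the value of a linear program. We buy a random sample of the linear programming solution, at rate $\beta\approx\ln\frac43$, and keep only about two thirds of the copies of each tree edge. Among the exponentially many cuts of requirement at least 2, at most two per tree edge can then be violated. We show that the sample covers these cuts well enough, and helps enough with the cuts of requirement 1, to save one sixth of the bound on the tree. The total is $\beta+\frac56\cdot2$.

Several ingredients come from earlier work. Sampling small Steiner trees from a directed relaxation follows [19, 5]. Karlin, Klein, Oveis Gharan, and Zhang [17] repair the cuts that a tree crosses once by duplicating its edges. Our removal of nonterminals uses the splitting-off operations of Bérczi, Chandrasekaran, Király, and Kulkarni [2] (see also [3]). Our "closing" pieces generalize the good edges of Couëtoux [6].

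Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 lists some open questions.

## 2 The algorithm

Assume $|R|\ge2$. Fix an integer $\ell\ge2$ and a rational $\beta$ with $\ln\frac43\le\beta\le0.288$. We write $a^+=\max(a,0)$.

A *piece* is a set $K\subseteq R$ with $2\le|K|\le\ell$. Its cost $c(K)$ is that of a cheapest tree in $G$ containing $K$, which can be found in polynomial time [9]. A piece *crosses* $X\subseteq R$ if it meets both $X$ and $R\setminus X$, and $\delta(X)$ is the set of pieces crossing $X$. For a vector $x$ indexed by pieces, let $c(x)=\sum_Kc(K)x(K)$.

We will construct an integer vector $z$ on the pieces with $z(\delta(X))\ge h(X)$ for all $X\subseteq R$. Replacing each copy of a piece by its tree then gives a solution of (IP) of cost $c(z)$. The *components* of a set of pieces are those of the hypergraph it forms on $R$. A set $X$ is *active* if $h(X)\ge1$. Note that nonempty subsets of active sets are active.

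Let $T$ be a minimum spanning tree of the complete graph on $R$, whose edges we regard as pieces of size two. Order $T$ by nondecreasing cost. Let $T_t$ be the set of its edges of cost at most $t$, and let $\mathcal P_t$ be the set of components of $T_t$. Each $e\in T$ joins two components $C_1(e),C_2(e)$ of the edges that precede it. For a set function $\phi$, put

$$m_\phi(e)=\max\{\phi(C_1(e)),\phi(C_2(e))\}.$$

We abbreviate $m_h(e)$ to $m(e)$, and define

$$b(e)=\lfloor 2m(e)/3\rfloor,\qquad F=\{e\in T:m(e)\ge2\}.$$

For $e\in F$, let $T(e)=\{f\in T:m(f)>b(e)\}$, which contains $e$. The *sides* $S_1(e),S_2(e)$ of $e$ are the two components of $T(e)-e$ that contain the endpoints of $e$.

Next we give the linear program. Let $\mathcal A_t$ be the set of active components of $F\cup T_t$, and let $\mathcal A_t(K)$ consist of those that the piece $K$ meets. Call $K$ *closing* at time $t$ if the union of all components of $F\cup T_t$ that it meets is inactive. Otherwise call it *open*. An open piece meets only active components.

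We minimize $c(x)$ over nonnegative variables $x(K)$, $x_t(K,C)$, and $\pi_t(C)$, subject to

$$x(\delta(X))\ge h(X)\qquad\text{for all }X\subseteq R,\tag1$$

and, for each $t\in\{0\}\cup\{c(e):e\in T\}$,

$$\sum_{C\in\mathcal A_t(K)}x_t(K,C)=x(K)\qquad\text{for all open }K,\tag2$$

$$\sum_{\substack{K\text{ closing}\\ \mathcal A_t(K)\cap\mathcal U\ne\emptyset}}\!\!x(K)\;+\!\!\sum_{\substack{K\text{ open}\\ \mathcal A_t(K)\cap\mathcal U\ne\emptyset}}\ \sum_{C\in\mathcal A_t(K)\setminus\mathcal U}\!\!x_t(K,C)\;+\sum_{C\in\mathcal U}\pi_t(C)\ge1\qquad\text{for all }\emptyset\ne\mathcal U\subseteq\mathcal A_t,\tag3$$

$$\sum_{C\in\mathcal A_t}\pi_t(C)\le\tfrac13|\mathcal A_t|.\tag4$$

One can think of $x_t(K,C)$ as directing $K$ towards $C$. Each active component must then reach a closing piece or a root, and at most a third of the components may be roots.

Given a feasible solution, define for nonempty $X$

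$$g(X)=\min\{x(\delta(Y)):\emptyset\ne Y\subseteq X\}.$$

This function is downwards monotone, $g\ge h$ by (1), and $g(R)=0$. For $e\in T$, let

$$w(e)=b(e)+\tfrac56\big(m_g(e)-\max\{m(e),1\}\big)^+.$$

To *round* a number $a\ge0$ is to draw a random value in $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. All roundings are independent.

> **Algorithm 1.**
>
> 1. Compute $T$, and an optimal solution of the linear program (1)–(4).
> 2. *(Sample.)* For each piece $K$, round $\beta x(K)$ to $A(K)$. For each $e\in T$, round $w(e)$ to $W(e)$. Let $z^0=A+W$.
> 3. *(Repair.)* For each $e\in F$, let $r(e)=\max_{i=1,2}\big(h(S_i(e))-z^0(\delta(S_i(e)))\big)^+$. Let $z=z^0+r$.
> 4. *(Connect.)* Scan $T$ in order. Add one copy of $e$ to $z$ if $e$ joins two different components of the current support of $z$, at least one of which is active.
> 5. Return $z$.

## 3 Analysis of the algorithm

### 3.1 Some preliminaries

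We first collect some facts about the tree. Parts (a), (b), and (d) are essentially the analysis of [11].

**Lemma 1.** *Let $\phi\ge0$ be downwards monotone, and let $t\ge0$.*

*(a) For every $X$ with $\emptyset\ne X\subsetneq R$, some $e\in T\cap\delta(X)$ has $m_\phi(e)\ge\phi(X)$.*

*(b) $\sum_{e\in T\setminus T_t}m_\phi(e)\le\sum_{C\in\mathcal P_t}\phi(C)$.*

*(c) $|\mathcal A_t|+|F\setminus T_t|$ is at most the number of active members of $\mathcal P_t$.*

*(d) For every $x\ge0$, $\int_0^\infty\sum_{C\in\mathcal P_t}x(\delta(C))\,dt\le2c(x)$.*

*Proof.* For (a), take the first edge $e$ of $T\cap\delta(X)$. One of $C_1(e),C_2(e)$ is contained in $X$.

For (b), add the edges of $T\setminus T_t$ to $T_t$ in order. Since $\phi(C_1\cup C_2)\le\min\{\phi(C_1),\phi(C_2)\}$, adding $e$ lowers the sum of $\phi$ over the components by at least $m_\phi(e)$.

For (c), add only the edges of $F\setminus T_t$, in order. The two components joined by $e$ are contained in $C_1(e)$ and $C_2(e)$, so at least one is active. The number of active components therefore drops by at least one with each edge, and it ends at $|\mathcal A_t|$.

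For (d), double and shortcut the tree of a piece $K$ to get a closed tour of $K$ of length at most $2c(K)$. Terminals in different members of $\mathcal P_t$ are at distance more than $t$. So if $K$ crosses $q$ members of $\mathcal P_t$, the tour has at least $q$ steps longer than $t$. Integrate over $t$, multiply by $x(K)$, and sum over $K$. $\square$

The next lemma explains why Step 3 needs to inspect so few cuts.

**Lemma 2.** *If $h(X)\ge2$ and $b(T\cap\delta(X))<h(X)$, then $X$ is a side of an edge of $F$. Moreover, $h(S_i(e))\le m(e)$ for all $e\in F$ and $i=1,2$.*

*Proof.* By Lemma 1(a), some $e\in T\cap\delta(X)$ has $m(e)\ge h(X)$. Then $e\in F$ and $b(e)<h(X)$. Suppose that another edge $f\in T(e)$ crosses $X$. Then

$$b(f)\ge\lfloor2(b(e)+1)/3\rfloor\ge\lceil m(e)/3\rceil,$$

where the second inequality holds for $m(e)\ge2$, as one checks for each residue modulo 3. This gives $b(e)+b(f)\ge m(e)\ge h(X)$, a contradiction.

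So $X$ is a union of components of $T(e)-e$, and it contains exactly one side of $e$. Any component $Q'$ other than the two sides is crossed only by tree edges $f$ with $m(f)\le b(e)$. By Lemma 1(a), $h(Q')\le b(e)<h(X)$, so $Q'\not\subseteq X$. Hence $X$ is a side.

The last statement follows from Lemma 1(a), because every tree edge $f$ crossing a side of $e$ has $m(f)\le m(e)$. $\square$

**Lemma 3.** *The output satisfies $z(\delta(X))\ge h(X)$ for all $X\subseteq R$.*

*Proof.* Since $W\ge b$, Lemma 2 shows that Step 3 satisfies every $X$ with $h(X)\ge2$.

Suppose that $X$ is active and $z(\delta(X))=0$ at the end. Take any $e\in T\cap\delta(X)$. When $e$ was scanned, one of its endpoints lay in a component contained in $X$, which was therefore active. The other endpoint lay outside $X$. So $e$ was added, a contradiction. $\square$

We now show that little is lost by working with pieces. We use the theorem of Borchers and Du [4]: for every $K\subseteq R$ with $|K|\ge2$, there is a connected hypergraph on $K$, made of pieces, whose cost is at most $\gamma_\ell=1+1/\lfloor\log_2\ell\rfloor$ times that of a cheapest tree containing $K$.

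We also use the fact that the cut function $d$ of a hypergraph with nonnegative weights satisfies

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X).\tag5$$

Both inequalities hold for each hyperedge separately.

**Lemma 4.** *For every feasible solution $z^*$ of (IP), there is an integer vector $x\ge0$ on the pieces that satisfies (1) and costs at most $\gamma_\ell$ times as much as $z^*$.*

*Proof.* For $X\subseteq V$, let $p(X)=\max\{h(X\cap R),h(R\setminus X)\}$. We claim that for all $X,Y$, at least one of the following holds:

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\qquad p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X).\tag6$$

Complementing $X$ or $Y$ interchanges the two alternatives, so we may assume that $p(X)=h(X\cap R)$ and $p(Y)=h(Y\cap R)$. If one of $X\cap R$ and $Y\cap R$ contains the other, the first inequality holds. Otherwise both differences contain terminals, and the second follows from monotonicity.

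View $z^*$ as a hypergraph on $V$, with one hyperedge per purchased copy. Its cut function satisfies $d\ge p$. Each hyperedge carries a connected subgraph of $G$ that contains it, initially the edge itself. We remove the nonterminals $s$ one at a time, using two operations:

- *Trimming* replaces a hyperedge $K\ni s$ by $K-s$, which carries the same subgraph. Empty hyperedges are discarded.
- *Merging* replaces two hyperedges $K,L\ni s$ by $K\cup L$, which carries the union of their subgraphs.

Each operation lowers the number of hyperedges containing $s$. Neither raises this number for another vertex, or raises the total cost of the carried subgraphs. We show that as long as some hyperedge $K$ contains $s$, some operation preserves $d\ge p$.

By symmetry we need only consider sets $X\subseteq V-s$. Call such a set *tight* if $d(X)=p(X)$. Trimming $K$ lowers $d(X)$ only if $\emptyset\ne K-s\subseteq X$. Merging $K$ and $L$ lowers $d(X)$ only if both meet $X$. In each case the decrease is one.

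Suppose that no operation preserves $d\ge p$. Then $K-s$ is nonempty and lies in a tight set. Let $X$ be a maximal such set. We have $d(X+s)\ge p(X+s)=p(X)=d(X)$, while $K$ crosses $X$ but not $X+s$. So some hyperedge $L$ crosses $X+s$ but not $X$. This means that $s\in L$ and $L\cap X=\emptyset$. Since $K$ and $L$ cannot be merged, some tight set $Y$ meets both.

If the first alternative of (6) holds, then (5) shows that $X\cup Y$ is tight. This contradicts the maximality of $X$, since $Y$ meets $L$. If the second holds, then (5) and $d\ge p$ force equality in the second inequality of (5). But $K$ crosses both $X$ and $Y$ and does not meet $Y\setminus X$, so that inequality is strict. This is again a contradiction.

We end with a hypergraph on $R$ that satisfies $d\ge h$. Discard its singletons, and replace each remaining hyperedge by the connected hypergraph of [4]. If the hyperedge crossed $X$, then so does one of its replacements. $\square$

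**Lemma 5.** *The linear program has value at most $\gamma_\ell\,\mathrm{OPT}$.*

*Proof.* By Lemma 4, it suffices to extend an integer vector $x\ge0$ satisfying (1) to a solution of (2)–(4). Fix $t$. Let $H$ be the hypergraph on $\mathcal A_t$ whose hyperedges are the sets $\mathcal A_t(K)$ for open $K$ with $x(K)\ge1$. Mark each member of $\mathcal A_t$ that is met by a closing piece $K$ with $x(K)\ge1$.

Consider a component of $H$ with no marked member, and let $X$ be the union of its members. Then $x(\delta(X))=0$, so $X$ is inactive. The component therefore has more than one member. If it had exactly two, a piece joining them would be closing rather than open. So it has at least three. In each such component, mark one member $C$ and set $\pi_t(C)=1$. Set $\pi_t=0$ elsewhere. This gives (4).

For each open $K$, put $x_t(K,C)=x(K)$ for one $C\in\mathcal A_t(K)$ that is nearest in $H$ to the marked members, and put $x_t(K,\cdot)=0$ otherwise. This gives (2).

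For (3), take $C\in\mathcal U$ nearest to the marked members. If $C$ is marked, then the first or third sum is at least 1. Otherwise, the first piece on a shortest path from $C$ to a marked member is directed towards a member strictly nearer than $C$. That member is outside $\mathcal U$, so the second sum is at least 1. $\square$

**Lemma 6.** *For fixed $\ell$ and $\beta$, Algorithm 1 runs in polynomial time.*

*Proof.* A submodular function can be minimized in polynomial time, also over the nonempty subsets, or the nonempty proper subsets, of a given set [12]. This lets us evaluate $g$. It also separates (3), whose left side is submodular in $\mathcal U$. There are polynomially many variables, so by the ellipsoid method [12] it remains to separate (1).

Write $d(X)=x(\delta(X))$, and start with $U=R$. If $|U|\ge2$, find $Y$ minimizing $d$ over the nonempty proper subsets of $U$. Test (1) for $Y$ and for $U\setminus Y$, and recurse on both sets. This makes fewer than $2|R|$ tests.

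Suppose that $X\subsetneq U$ is an inclusionwise minimal violated set, and that $Y$ is not violated. Then $Y\not\subseteq X$, since otherwise $d(X)\ge d(Y)\ge h(Y)\ge h(X)$. Hence $d(Y\setminus X)\ge d(Y)$, and (5) gives $d(X\setminus Y)\le d(X)$. If $X$ met both $Y$ and $U\setminus Y$, then $X\setminus Y$ would be a smaller violated set. So $X$ lies in $Y$ or in $U\setminus Y$. By induction, the procedure finds a violated set whenever one exists. $\square$

### 3.2 Proof of the performance guarantee

The guarantee rests on two lemmas, one for Step 3 and one for Step 4. Both hold for any feasible solution of (1)–(4).

**Lemma 7.** *For every $e\in F$, $\ \mathbb E[r(e)]\le\frac56m(e)-b(e)$.*

**Lemma 8.** *For every $t\ge0$, the expected number of edges of cost more than $t$ added in Step 4 is at most $\frac56|\mathcal A_t|$.*

We first show how they imply the main result.

**Theorem 1.** *For every fixed $\epsilon>0$, there are $\ell$ and $\beta$ such that, for every downwards monotone $h$, Algorithm 1 runs in polynomial time and returns a feasible solution of (IP) with expected cost at most $(\frac53+\ln\frac43+\epsilon)\,\mathrm{OPT}$.*

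*Proof.* Lemmas 3 and 6 give feasibility and the running time. The sample $A$ has expected cost $\beta c(x)$. Everything else we buy is a copy of a tree edge.

Let $\phi=(g-1)^+$. This function is downwards monotone, and $m_\phi(e)=(m_g(e)-1)^+$. For $e\in T\setminus F$ we have $w(e)=\frac56m_\phi(e)$. For $e\in F$, Lemma 7 gives

$$\mathbb E[W(e)+r(e)]\le\tfrac56m_g(e)=\tfrac56\big(m_\phi(e)+1\big).$$

Outside the sample $A$, the expected number of copies of cost more than $t$ is therefore, by Lemma 8, at most

$$\frac56\Big(\sum_{e\in T\setminus T_t}m_\phi(e)+|F\setminus T_t|+|\mathcal A_t|\Big)\le\frac56\sum_{C\in\mathcal P_t}\big(\phi(C)+\mathbf 1[h(C)\ge1]\big)\le\frac56\sum_{C\in\mathcal P_t}x(\delta(C)).$$

The first inequality is Lemma 1(b) and (c). The second holds because $\phi(C)+\mathbf 1[h(C)\ge1]\le g(C)\le x(\delta(C))$. Integrating over $t$ and applying Lemma 1(d), we get

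$$\mathbb E[c(z)]\le\big(\tfrac53+\beta\big)c(x).\tag7$$

By Lemma 5, $c(x)\le\gamma_\ell\,\mathrm{OPT}$. Now take $\ell$ large and $\beta$ close to $\ln\frac43$. $\square$

**Corollary 1.** *If $h$ is downwards monotone and never takes the value 1, then OPT is at most $\frac53+\ln\frac43$ times the value of the linear relaxation of (IP).*

*Proof.* By Lemma 1(a), every component of $F$ has $h$-value at most 1, and is thus inactive. So every $\mathcal A_t$ is empty, and (2)–(4) are vacuous.

Let $z^*$ be a rational optimal solution of the relaxation, and choose a positive integer $M$ such that $Mz^*$ is integral. Apply Lemma 4 to $Mz^*$ and the function $Mh$, and divide the result by $M$. This gives a solution of (1) of cost at most $\gamma_\ell$ times that of $z^*$. Apply (7), and let $\ell\to\infty$ and $\beta\to\ln\frac43$. $\square$

We prove the easier of the two lemmas first.

*Proof of Lemma 8.* For a set $\mathcal B$ of pieces, let $n(\mathcal B)$ be the number of active components of $F\cup T_t\cup\mathcal B$. Adding pieces never increases $n$.

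Consider the moment at which Step 4 has scanned $T_t$. As in the proof of Lemma 3, no edge of $T_t$ crosses an active component of the support of $z$. This support contains $F$ and $\operatorname{supp}A$, so each of its active components contains an active component of $F\cup T_t\cup\operatorname{supp}A$. Every later addition lowers the number of active components. Thus at most $n(\operatorname{supp}A)$ edges are added after this moment.

Now fix $\mathcal B$. The active components of $F\cup T_t\cup\mathcal B$ correspond to disjoint subsets $\mathcal U_1,\dots,\mathcal U_{n(\mathcal B)}$ of $\mathcal A_t$. Adding a closing piece lowers $n$ by the number of sets $\mathcal U_i$ that it meets. Adding an open piece $K$ lowers $n$ by at least the number of sets $\mathcal U_i$ that it meets and that do not contain $C$, for any choice of $C\in\mathcal A_t(K)$. Summing (3) over the $\mathcal U_i$ and using (2) and (4), we obtain

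$$\sum_Kx(K)\big(n(\mathcal B)-n(\mathcal B+K)\big)\ge n(\mathcal B)-\tfrac13|\mathcal A_t|.$$

Let each piece $K$ arrive according to an independent Poisson process of rate $x(K)$. Let $\nu(\tau)$ be the expected value of $n$ on the pieces that have arrived by time $\tau$. Then $\nu(0)=|\mathcal A_t|$ and $\nu'\le-(\nu-\frac13|\mathcal A_t|)$, so

$$\nu(\beta)\le\big(\tfrac13+\tfrac23\exp(-\beta)\big)|\mathcal A_t|\le\tfrac56|\mathcal A_t|.$$

Finally, $\Pr[A(K)\ge1]=\min\{1,\beta x(K)\}\ge1-\exp(-\beta x(K))$. By independence and the monotonicity of $n$, it follows that $\mathbb E[n(\operatorname{supp}A)]\le\nu(\beta)$. $\square$

It remains to prove Lemma 7. The difficulty is that a copy of $e$ is saved only if *both* of its sides receive help, and the sample might help them independently. We will show that either much of $x$ crosses both sides at once, or the sides have other help available.

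Fix $e\in F$. Write $m=m(e)$, $S_i=S_i(e)$, and $Q=S_1\cup S_2$, and put

$$\kappa=m-b(e)=\lceil m/3\rceil,\qquad a_i=m-h(S_i),\qquad\mu=g(Q),\qquad u=\mu+a_1+a_2.$$

By Lemma 2, the $a_i$ are nonnegative integers.

If $Q\ne R$, Lemma 1(a) gives an edge $f\in T\cap\delta(Q)$ with $m_g(f)\ge\mu$. It crosses exactly one of $S_1,S_2$. Let $W_i=W(f)$ for that side and $W_i=0$ for the other. If $Q=R$, then $\mu=0$, and we let $W_1=W_2=0$. Since $b(f)\ge\frac23(m(f)-1)$, the definition of $w$ gives in both cases

$$\mathbb E[W_1+W_2]\ge\tfrac23(\mu-1).\tag8$$

If $\mu\ge2$, it also gives $w(f)\ge\frac56$.

Define

$$D_i=a_i+W_i+A(\delta(S_i)),\qquad D=\min\{\kappa,D_1,D_2\}.$$

We have $z^0(\delta(S_i))\ge b(e)+W_i+A(\delta(S_i))$, and so $h(S_i)-z^0(\delta(S_i))\le\kappa-D_i$. Hence $r(e)\le\kappa-D$. Lemma 7 will thus follow from

$$\mathbb E[D]\ge m/6.\tag9$$

Let $\lambda=x(\delta(S_1)\cap\delta(S_2))$.

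**Lemma 9.** *Either $\lambda\ge m-u/2$ or $u\ge m$.*

*Proof.* Choose a nonempty $Y\subseteq Q$ with $x(\delta(Y))=\mu$. If $Y\subseteq S_i$ for some $i$, then $\mu\ge h(Y)\ge m-a_i$, and so $u\ge m$.

Otherwise, both sets $Y_i=Y\cap S_i$ are nonempty, and $x(\delta(Y_i))\ge h(Y_i)\ge m-a_i$. A piece that meets both $Y_1$ and $Y_2$ crosses both sides. Any other piece that crosses some $Y_i$ crosses only one of them, and crosses $Y$. Therefore

$$2m-a_1-a_2\le x(\delta(Y_1))+x(\delta(Y_2))\le\mu+2\lambda.\qquad\square$$

Before the general argument, we settle one small case directly.

**Lemma 10.** *Inequality (9) holds if $m=2$ and $u\ge2$.*

*Proof.* Here $\kappa=1$, and either some $a_i\ge1$ or $\mu\ge2$. So one side, say $S_1$, has $\Pr[a_1+W_1\ge1]\ge\frac56$.

For the other side, either $a_2\ge1$ or $x(\delta(S_2))\ge2$. Hence $\Pr[a_2+A(\delta(S_2))\ge1]\ge1-\exp(-2\beta)\ge\frac7{16}$. The two events are independent, so $\mathbb E[D]\ge\frac{35}{96}>\frac13$. $\square$

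*Proof of Lemma 7.* We prove (9) in the cases not covered by Lemma 10.

We begin by passing to Poisson variables. Let $\psi$ be concave on $\mathbb N$, and apply Jensen's inequality to its piecewise linear interpolation. This shows that among $\mathbb N$-valued random variables $Z$ with a given mean, $\mathbb E[\psi(Z)]$ is largest when $Z$ is the rounding of that mean.

Now $D$ is a concave function of the independent quantities $a_i$, $W_i$, and $A(K)$, each of which is the rounding of its mean. Replacing them one at a time by independent Poisson variables with the same means cannot increase $\mathbb E[D]$.

After this replacement, $D_i=Z_0+Z_i$ for independent Poisson variables $Z_0,Z_1,Z_2$. Here $Z_0$ counts the sampled pieces that cross both sides, and has mean $\beta\lambda$. Write $\mathbb E[D_i]=\beta m+\sigma_i$. Since $x(\delta(S_i))\ge m-a_i$, we have

$$\sigma_i\ge(1-\beta)a_i+\mathbb E[W_i]\ge0.$$

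By (8) and $\beta<\frac13$, the sum $\sigma=\sigma_1+\sigma_2$ satisfies

$$\sigma\ge\tfrac23(u-1).\tag{10}$$

Since $2\kappa\le m\le3\kappa$, we can write $m$ as a sum of $\kappa$ *parts*, each of size 2 or 3. Split each of $Z_0,Z_1,Z_2$ into $\kappa$ independent Poisson variables, giving a part of size $s$ the fraction $\rho=s/m$ of the mean. A part *succeeds* if its shares of $Z_0+Z_1$ and of $Z_0+Z_2$ are both positive. Then $D$ is at least the number of successful parts. It therefore suffices to show that a part of size $s$ fails with probability at most $1-s/6$.

Let $\eta=\beta(m-\lambda)$, so that $Z_0+Z_1+Z_2$ has mean $\beta m+\sigma+\eta$. By inclusion-exclusion, the probability of failure is

$$\exp(-\beta s)\big(\exp(-\rho\sigma_1)+\exp(-\rho\sigma_2)-\exp(-\rho\sigma-\rho\eta)\big).$$

Using $y_1+y_2\le1+y_1y_2$ for $y_1,y_2\in[0,1]$, we see that this is at most

$$\big(\tfrac34\big)^s(1+\Delta),\qquad\text{where }\Delta=\exp(-\rho\sigma)\big(1-\exp(-\rho\eta)\big).$$

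For both $s=2$ and $s=3$ we have $(\frac34)^s\cdot\frac{32}{27}=1-\frac s6$. So it is enough to prove that $\Delta\le\frac5{27}=0.185\ldots$. We consider the two alternatives of Lemma 9.

First suppose that $\lambda\ge m-u/2$. By (10), $\eta\le\beta u/2\le\frac\beta2(1+\frac32\sigma)$. Put $v=\rho\sigma\ge0$. Since $\rho\le1$, we get $\rho\eta\le\frac\beta2(1+\frac32v)$, and so

$$\Delta\le\tfrac\beta2\big(1+\tfrac32v\big)\exp(-v)\le\tfrac{3\beta}4\exp(-\tfrac13)<0.16.$$

The middle expression is largest at $v=\frac13$.

Now suppose that $u\ge m$. By Lemma 10 we may assume that $m\ge3$. We have $\rho\eta\le\beta s$, and (10) gives $\rho\sigma\ge\frac{2s}3(1-\frac1m)$. If $s=3$, then $\rho\sigma\ge\frac43$, and

$$\Delta\le\exp(-\tfrac43)\big(1-\exp(-3\beta)\big)<0.264\cdot0.58<0.16.$$

If $s=2$, then $m\ge4$, because $m=3$ has a single part, of size 3. Hence $\rho\sigma\ge1$, and

$$\Delta\le\exp(-1)\big(1-\exp(-2\beta)\big)<0.368\cdot0.44<0.17.$$

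This proves (9), and with it the lemma. $\square$

## 4 Conclusion

We do not know whether the guarantee of $\frac32$ for 0-1 functions extends to all of (IP). Our algorithm relies on the ellipsoid method and on randomization, and a combinatorial algorithm in the spirit of [6] would be welcome.

Two assumptions are essential to our proof. The first is that edges may be duplicated; without it, the class contains the weighted 2-edge-connected spanning subgraph problem. The second is monotonicity, which in Lemma 2 reduces the dangerous cuts to two per tree edge. Now that Steiner forest can be approximated within a factor below 2 [1, 13], it is natural to ask whether a similar reduction exists for arbitrary pairwise connectivity requirements when duplication is allowed.
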